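# Tight Running Times under SETH for Approximating Minimum Product Paths, Cuts and Bipartite Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of minimizing a product of $p$ non-negative linear costs, for fixed $p\ge2$. For $p=2$, Goyal, Genc-Kaya and Ravi gave an FPTAS whose running time grows as $1/\epsilon$. A standard curvature argument lowers this to $1/\sqrt\epsilon$. We prove that, under the Strong Exponential Time Hypothesis (SETH), the exponent $1/2$ cannot be lowered, whatever polynomial in the input size is allowed.

For $s,t$-paths, $s,t$-cuts and bipartite perfect matchings, our bound is tight in the number of edges $m$ and in $\epsilon$ together. With polynomially bounded integer costs and $\epsilon=m^{-\rho}$ for any fixed rational $\rho>0$, time $m^{1+o(1)}\epsilon^{-(p-1)/2}$ suffices, and any polynomial improvement refutes SETH.

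## 1 Introduction

We study the time needed to approximate the following problem ($\Pi_p$):

$$\min\ \prod_{i=1}^p c_i^Tx\qquad\text{subject to } x\in P.$$

Here $P\subseteq\mathbb R^n_+$ is a polytope, $c_1,\dots,c_p\in\mathbb R^n_+$, and $p\ge2$ is fixed. The problem $\Pi_2$ is the non-negative rank-1 quadratic program. Since the geometric mean is concave, some extreme point of $P$ is optimal.

Kern and Woeginger [13] gave an FPTAS for $\Pi_2$. Goyal, Genc-Kaya and Ravi [8] gave a faster one, which solves $\lceil\log_{1+\epsilon}R\rceil$ linear programs when one of the costs ranges over a factor $R$. They applied it to paths, cuts, matchings and other 0-1 problems. We ask how much further the running time can be reduced.

Counting linear programs does not answer this question. An algorithm that sees the graph could share work between its subproblems, or use dynamic programming instead. We show that, under SETH, no such method gains a polynomial factor over solving about $\epsilon^{-(p-1)/2}$ linear problems from scratch.

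### 1.1 Our Contributions

In the *minimum product* $s,t$-path, $s,t$-cut and bipartite perfect matching problems, we are given an undirected graph with $m$ edges and $p$ non-negative edge cost functions. The goal is a feasible edge set $X$ that minimizes $\prod_i c_i(X)$.

SETH [11] states that there is no $\delta>0$ such that, for every $q$, $q$-SAT on $n$ variables can be solved in time $O(2^{(1-\delta)n})$. Our main result is the following.

**Theorem 1.1** *Assume SETH. Fix $p\ge2$, a rational $\rho>0$ and $\delta>0$, and let $\epsilon=m^{-\rho}$. None of the minimum product $s,t$-path, $s,t$-cut and bipartite perfect matching problems has a $(1+\epsilon)$-approximation algorithm with running time*

$$O\Big(\big(m\,\epsilon^{-(p-1)/2}\big)^{1-\delta}\Big).$$

*This holds even if the costs are integers of size $O(m/\epsilon)$ and only the optimal value is to be approximated.*

The matching upper bound rests on the classical quadratic convergence of polyhedral approximations [5, 17]. We include its short proof.

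**Theorem 1.2** *Let $0<\epsilon\le1$. Suppose we know $R\ge2$ such that all non-zero values $c_i^Tx$ at extreme points of $P$ are within a factor $R$ of each other. Then a $(1+\epsilon)$-approximate extreme point for $\Pi_p$ can be found by minimizing $O\big((\epsilon^{-1/2}\log R)^{p-1}\big)$ non-negative linear functions over $P$.*

**Corollary 1.3** *For polynomially bounded integer costs and $\epsilon=m^{-\rho}$ with $\rho$ fixed, the three problems of Theorem 1.1 can be $(1+\epsilon)$-approximated in time $m^{1+o(1)}\epsilon^{-(p-1)/2}$.*

For a rational polytope given by inequalities, $\log R$ can be taken polynomial in the input length. The next corollary therefore determines the best exponent of $1/\epsilon$ for the problem of [8].

**Corollary 1.4** *Assume SETH. For no constants $C,\delta>0$ can $\Pi_2$ be $(1+\epsilon)$-approximated in time $O(L^C\epsilon^{-1/2+\delta})$, where $L$ is the input length. This holds even if $P$ is a 0-1 polytope given by an explicit totally unimodular system and the output need not be an extreme point.*

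Taking $\rho$ large in Theorem 1.1 also excludes, under SETH, exact polynomial time algorithms for the three problems. Their exact complexity was raised in [8].

### 1.2 Related Work

**Multiplicative Programs.** Matsui [14] proved that $\Pi_2$ is NP-hard, and the idea of placing Boolean assignments along a parabola comes from his proof. Approximation schemes for more general low-rank objectives appear in [9, 15]. Daskalakis, Diakonikolas and Yannakakis [4] prove lower bounds for approximating convex Pareto curves through an optimization oracle. Oracle bounds do not restrict algorithms that read the instance. We know of no published bound that determines the exponent of $1/\epsilon$ for explicit instances of $\Pi_2$.

**Bi-criteria Paths.** The closest fine-grained result is that of Abboud, Bringmann, Hermelin and Shabtay [1], who give tight SETH bounds for paths with two budgets. A product is minimized by a solution that is optimal for some weighted sum of the costs, while a budgeted problem may have no such solution. Their bounds therefore do not directly transfer.

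**Parametric Paths and Cuts.** Carstensen [3] constructed parametric path and cut instances with superpolynomially many breakpoints. Mulmuley and Shah [16] simplified the path construction, and Gajjar and Radhakrishnan [7] made it planar. Our Lemma 4.1 adapts their recursion, in which a mirrored copy undoes a shift. Our cut construction uses three standard devices: doubling the variables [10], unary encoding [12], and an auxiliary variable for each negative monomial [6].

A parabola is not enough for a tight bound. It stays within $\epsilon$ of the hyperbola $y_1y_2=1$ near $(1,1)$ only along an arc of length $O(\epsilon^{1/4})$. This leaves room for about $\epsilon^{-1/4}$ points at spacing $\sqrt\epsilon$. Our main technical step is to follow the level surface to arbitrarily high order, using a graph whose size is an arbitrarily small power of $1/\epsilon$.

**Outline.** Section 2 proves the upper bounds. Section 3 sets up the encoding of a formula near the level surface. Section 4 builds the graphs and proves the lower bounds.

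## 2 $(1+\epsilon)$-Approximation Algorithm

> **Algorithm $\mathcal A$ for Minimizing a Product**
>
> Let $J=\lceil\sqrt{p/\epsilon}\,\rceil$, $E=\lceil\log_2R\rceil$ and $\mathcal G=\{2^ij:\ 0\le i\le2E,\ J\le j<2J\}$.
>
> 1. For each $i$, find an extreme point minimizing $c_i^Tx$.
> 2. Put $\lambda_p=2^EJ$. For each $(\lambda_1,\dots,\lambda_{p-1})\in\mathcal G^{p-1}$, find an extreme point minimizing $\sum_i\lambda_ic_i^Tx$.
> 3. Return the point with the smallest product.

**Proof of Theorem 1.2:** If the optimum is zero, Step 1 finds it. Otherwise, let $y^*>0$ be the cost vector of an optimal extreme point.

For $i<p$, the number $\lambda_py_p^*/y_i^*$ lies in $[J,4^EJ]$. Rounding it down to $\lambda_i\in\mathcal G$ loses a factor of at most $1+1/J$. Thus the $p$ numbers $\ln(\lambda_iy_i^*)$ lie in an interval of length $1/J$.

Let $y$ be the cost vector found for this $\lambda$. The AM-GM inequality, the choice of $y$, and Hoeffding's lemma give

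$$\Big(\prod_i\lambda_iy_i\Big)^{1/p}\le\frac1p\sum_i\lambda_iy_i\le\frac1p\sum_i\lambda_iy_i^*\le e^{1/(8J^2)}\Big(\prod_i\lambda_iy_i^*\Big)^{1/p}.$$

Hence $\prod_i y_i\le e^{\epsilon/8}\prod_i y_i^*\le(1+\epsilon)\prod_i y_i^*$. ■

**Proof of Corollary 1.3:** Here $\log R=O(\log m)$, and the weighted costs are polynomially bounded integers. With such data, maximum flows and minimum cost flows can be computed deterministically in time $m^{1+o(1)}$ [2]. This covers all three linear problems. ■

## 3 Encoding a Formula near the Level Surface

Let $d=p-1$ and fix an integer $D\ge\max(5,2d)$. For $W=2^w$, put

$$k=D^2,\qquad M=dkW,\qquad B=24M,\qquad\tau=B^{-3D},\qquad\gamma=B^{-2k-D-1}.$$

Asymptotic notation refers to $w\to\infty$, with constants depending on the fixed parameters. We always assume that $w$ is large enough. Since $D\ge5$,

$$\tau^{D-1}=o(\gamma),\qquad\tau B^2W^D=o(1),\qquad\gamma W^D=o(B^{-2k}).\tag{1}$$

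We write $|\cdot|$ for the Euclidean norm. The lower bounds follow from the next lemma, which is proved in Sections 4.1 and 4.2.

**Lemma 3.1** *Let $\varphi$ be a CNF formula with $dkw$ variables and distinct clauses of width at most $D$. For each of the path and cut problems, there is an undirected graph with $O(W^{2D})$ edges and edge cost vectors in $[0,2]^p$ such that:*

1. *If $\varphi$ is satisfiable, some solution has all $p$ costs equal to $1+o(1)$ and product at most $1+o(\tau^2\gamma)$.*
2. *Otherwise, every solution has product at least $1+\tau^2\gamma$.*

*The graph and $O(w)$ bits of each cost can be computed in time $W^{2D}\,\mathrm{poly}(w)$. For paths, the graph is layered and the path in part 1 only moves forward.*

**Words.** A *word* is a tuple $x=(x_1,\dots,x_k)$ with $x_j\in\{0,\dots,W-1\}^d$. It has $dk$ scalar digits $x_\alpha$. The positions $\alpha$ within $x_j$ are said to have *level* $j$. The value of the word is

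$$\nu(x)=\sum_{j=1}^kB^{-j}x_j\in\mathbb R^d.$$

For any two words and any $j\ge0$,

$$\Big|\sum_{l>j}B^{-l}(x_l-x_l')\Big|\le\frac{\sqrt d\,W}{B-1}B^{-j}\le\frac{B^{-j}}{12}.\tag{2}$$

In particular, $|\nu(x)|\le1$. Also, words that first differ at level $j$ have values at distance at least $B^{-j}/2$.

Order the positions by level, breaking ties arbitrarily. Let $\mathcal S$ be the family of non-empty sets of at most $D$ positions, and let $N=|\mathcal S|=O(1)$. Write $\mathrm{last}(S)$ for the last position of $S$.

The bits of a word form an assignment to the variables of $\varphi$. Let $\pi_S(x)=1$ if $x$ falsifies a clause whose variables all lie in the positions $S$, and let $\pi_S(x)=0$ otherwise. Then $x$ satisfies $\varphi$ exactly when $\sum_{S\in\mathcal S}\pi_S(x)=0$.

**Splitting a Polynomial.** Let $f$ be a polynomial on $\mathbb R^d$ of degree at most $D$, with $f(0)=0$ and coefficients $O(\tau)$. Expand $f(\nu(x))$ in the digits. Let $f_S(x)$ be the sum of the monomials whose set of positions is exactly $S$. We use two facts.

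- **(F1)** For any set $T$ of positions, $\sum_{S\subseteq T}f_S(x)=f(\nu(x'))$, where $x'$ is $x$ with the digits outside $T$ set to zero.
- **(F2)** If $S$ has at least two positions of level $j$ or more, then $f_S(x)=O(\tau B^{2-2j})$.

Fact (F2) holds because each occurrence of a level-$l$ digit contributes a factor $B^{-l}x_\alpha\le B^{1-l}\le1$.

**Coordinates.** Fix a $p\times d$ matrix $U$ with algebraic entries such that $U^T\mathbf 1=0$ and $U^TU=2pI$. For $a\in\mathbb R^d$ and $b\in\mathbb R$, define

$$y(a,b)=(1+\tau^2b)\mathbf 1+\tau Ua.$$

The next lemma gives two ways to compare the product of these coordinates with 1. We use the first for cuts and the second for paths.

**Lemma 3.2** *There are polynomials $g,h$ on $\mathbb R^d$, with terms of degrees $3,\dots,D$ and coefficients $O(\tau)$, with the following property. For every constant $K$ there is a constant $K'\ge1$ such that, for $|a|,|b|\le K$, each of the quantities*

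$$E_1=b-|a|^2-g(a),\qquad E_2=\min_{|\mu|\le K'}\big(|\mu|^2+b-2\langle a,\mu\rangle-h(\mu)\big)$$

*satisfies*

$$E\le0\ \Rightarrow\ \prod_iy_i(a,b)\le1+o(\tau^2\gamma),\qquad E\ge\gamma\ \Rightarrow\ \prod_iy_i(a,b)\ge1+\tau^2\gamma.$$

**Proof:** The function $\prod_i(1+\beta+(Uz)_i)$ has $\beta$-derivative $p$ at the origin. Near the origin it therefore equals 1 on the graph of an analytic function $\beta=\Phi(z)$. Expanding its logarithm and using $|Uz|^2=2p|z|^2$ gives $\Phi(z)=|z|^2+O(|z|^3)$.

Let $g(a)$ consist of the Taylor terms of degrees $3,\dots,D$ of $\tau^{-2}\Phi(\tau a)$. The remainder is $O(\tau^{D-1})=o(\gamma)$. The mean value theorem in $\beta$ gives

$$\prod_iy_i=1+(p+o(1))\,\tau^2\,(E_1+o(\gamma)).$$

This proves the claims for $E_1$.

Next, let $\Psi(z)=\prod_i(1-(Uz)_i)^{1/p}=1-|z|^2+O(|z|^3)$. Let $h(\mu)$ consist of the Taylor terms of degrees $3,\dots,D$ of $\tau^{-2}\Psi(\tau\mu)$. For bounded $\mu$, the vector $\lambda=\mathbf 1-\tau U\mu$ is positive, and

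$$\tfrac1p\langle\lambda,y\rangle=1+\tau^2(b-2\langle a,\mu\rangle).$$

By AM-GM,

$$\Big(\prod_iy_i\Big)^{1/p}\le\frac{\langle\lambda,y\rangle}{p\,\Psi(\tau\mu)}=1+\frac{\tau^2\big(|\mu|^2+b-2\langle a,\mu\rangle-h(\mu)+o(\gamma)\big)}{1+o(1)}.$$

Equality holds for $\lambda_i=p\,y_i^{-1}/\sum_ly_l^{-1}$. This vector has coordinate sum $p$ and equals $\mathbf 1+O(\tau)$. It therefore has the form $\mathbf 1-\tau U\mu$ with $|\mu|\le K'$ for a suitable constant $K'$. Since $p\ge2$, the claims for $E_2$ follow. ■

The Taylor coefficients of $\Phi$ and $\Psi$ used above are finitely many fixed algebraic numbers. They can be computed to $O(w)$ bits in time $\mathrm{poly}(w)$.

## 4 Lower Bounds for 0-1 Problems

### 4.1 Minimum Product $s,t$-Path

We first work with layered directed graphs. Each edge has a *label*, which is an affine function of $\mu\in\mathbb R^d$. For a path $X$, let $Q_X(\mu)$ be $|\mu|^2$ plus the sum of the labels on $X$.

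**Lemma 4.1** *There is a layered graph $\Gamma$ with a source, a sink, $O(1)$ layers, $O(W^{2d})$ edges and labels with coefficients $O(1)$, with the following properties. For each $j\le k$, the edges of one designated layer carry vectors $x_j\in\{0,\dots,W-1\}^d$, so that every source-sink path reads a word. Moreover:*

1. *If $X$ reads $x$, then $Q_X(\mu)\ge10^{-k}|\mu-\nu(x)|^2$ for all $\mu$.*
2. *Every word $x$ is read by a path with $Q_X(\mu)=|\mu-\nu(x)|^2$.*

**Proof:** We define graphs $G_j(c)$ for $0\le j\le k$ and $|c|\le1$. Every vertex layer is a copy of $V=\{0,\dots,kW\}^d$, whose elements have norm at most $M$.

The graph $G_0(c)$ has two layers. For each $r\in V$ it has an edge $r\to r$ with label $|cr|^2-2\langle cr,\mu\rangle$.

For $j\ge1$, put $\theta=c-1\in[-2,0]$. The graph $G_j(c)$ consists of three consecutive parts:

- a copy of $G_{j-1}(2\theta/B)$;
- a middle layer with an edge $v\to v+x_j$, carrying $x_j$, whenever $x_j\in\{0,\dots,W-1\}^d$ and both ends lie in $V$;
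- a copy of $G_{j-1}(2/B)$ with all edges reversed.

In both copies, replace each label $\ell(\mu)$ by $\frac{B^2}2\ell(\mu/B)$. Give each middle edge the label $-\theta|x_j|^2$. Add $\theta(1-\theta)|r|^2$ to the edges leaving each first-layer vertex $r$. Add $-(1-\theta)|r'|^2$ to the edges entering each last-layer vertex $r'$.

A path $X$ from $r$ in the first layer to $r'$ in the last consists of a path $X_1$ starting at $r$, a middle edge, and the reverse of a path $X_2$ starting at $r'$. By construction, $Q_X=Y-Z$, where

$$Y=\tfrac{B^2}2\big(Q_{X_1}(\mu/B)+Q_{X_2}(\mu/B)\big),\qquad Z=\theta|x_j|^2+(1-\theta)|r'|^2-\theta(1-\theta)|r|^2.$$

Note that $|Z|\le11M^2$.

The word of $X$ is the word of $X_1$ followed by $x_j$. Its integer value is $T(X)=B\,T(X_1)+x_j$. For $j=0$, the word is empty, $T=0$, and we put $x_0=0$.

All paths in $G_0(c)$ are called *regular*. For $j\ge1$, the path $X$ is regular if $X_1$ and $X_2$ are regular and have the same word. We prove three statements by induction on $j$.

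- (a) If $X$ is regular, then $r'=r+x_j$ and $Q_X(\mu)=|\mu-T(X)-cr|^2$.
- (b) If $X$ is not regular, then $Q_X(\mu)\ge1$ for all $\mu$.
- (c) In both cases, $Q_X(\mu)\ge10^{-j}|\mu-T(X)-cr|^2$.

They are clear for $j=0$. For $j\ge1$, put $\mu'=\mu-B\,T(X_1)$.

*Case 1: $X$ is regular.* The middle edge joins $r+x_{j-1}$ to $r'+x_{j-1}$, so $r'=r+x_j$. Substituting $x_j=r'-r$ gives $Z=|\theta r-r'|^2$. Also,

$$Y=\tfrac12|\mu'-2\theta r|^2+\tfrac12|\mu'-2r'|^2=|\mu'-\theta r-r'|^2+|\theta r-r'|^2.$$

Since $\theta r+r'=cr+x_j$, we obtain (a) and (c).

*Case 2: $X$ is not regular.* If $X_1$ or $X_2$ is not regular, then $Y\ge B^2/2$ by induction. Otherwise their words differ, so $|T(X_1)-T(X_2)|\ge1$ and

$$Y\ge\tfrac14\big|B(T(X_1)-T(X_2))+2\theta r-2r'\big|^2\ge\tfrac14(B-6M)^2=81M^2.$$

In either event $Y\ge81M^2$, and so $Q_X\ge Y/2\ge1$. This proves (b). Since $|c-2\theta|\le3$,

$$|\mu-T(X)-cr|^2\le2|\mu'-2\theta r|^2+2|x_j+(c-2\theta)r|^2\le4\cdot10^{j-1}Y+32M^2\le10^jQ_X.$$

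This proves (c).

Every word of length $j$ is read by a regular path from every $r\in\{0,\dots,(k-j)W\}^d$. Indeed, induction supplies regular paths $X_1$ from $r$ and $X_2$ from $r+x_j$ that read its prefix. Their ends differ by $x_j$, so a middle edge joins them.

To obtain $\Gamma$, take $G_k(0)$ and keep only the vertex $0$ in its first layer. Join the last layer to a new sink with zero labels. Finally, replace every label $\ell(\mu)$ by $B^{-2k}\ell(B^k\mu)$. Since $T=B^k\nu$, both properties follow.

A label $\ell$ introduced at stage $j$ ends up as $2^{j-k}B^{-2j}\ell(B^j\mu)$. For $j\ge1$, the label $\ell$ is a constant of size $O(M^2)$. For $j=0$, we have $|cr|\le4M/B\le1$. Thus all final coefficients are $O(1)$. ■

We now bend the paraboloid. Let

$$L(\xi;\mu)=h(\xi)+\langle\nabla h(\xi),\mu-\xi\rangle$$

be the tangent plane of $h$ at $\xi$. For bounded $\xi$ and $\mu$, Taylor's theorem gives

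$$L(\xi;\mu)=h(\mu)+O(\tau|\mu-\xi|^2).\tag{3}$$

As a polynomial in $\xi$, the function $L$ has degree at most $D$ and vanishes at zero. It therefore splits into pieces $L_S(x;\mu)$ as in Section 3. Each piece is affine in $\mu$.

Each piece will be evaluated on its own copy of $\Gamma$, and a path may read different words in different copies. A disagreement at level $j$ is only guaranteed to cost about $B^{-2j}$, while it can change a single piece by much more. We therefore force all pieces with the same last position to use the same digit there. Their first-order changes then cancel.

**Proof of Lemma 3.1 for paths:** For $S\in\mathcal S$ and an assignment $e$ of digits to $S$, obtain $\Gamma_{S,e}$ from $\Gamma$ as follows. Delete the edges of the designated layers that contradict $e$. Divide all labels by $N$. Add $L_S(e;\mu)+\gamma\pi_S(e)$ to the edges entering the sink.

For a position $\alpha$ and a digit $\eta$, build a *branch*. It has one section for each $S$ with $\mathrm{last}(S)=\alpha$, and these sections are joined in series. The section for $S$ is the parallel composition of all $\Gamma_{S,e}$ with $e_\alpha=\eta$. The *block* of $\alpha$ is the parallel composition of its $W$ branches. The whole graph is the series composition of all blocks.

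This graph has $H=O(1)$ edge layers and $O(W^{D+2d})=O(W^{2D})$ edges. Write each label as $b'-2\langle a',\mu\rangle$, and give its edge the cost vector

$$(1/H+\tau^2b')\mathbf 1+\tau Ua'.$$

All edge costs are $1/H+O(\tau)$, so they lie in $[0,2]$.

Now forget the directions. An $s,t$-path that ever moves backward has more than $H$ edges, so its product is $1+\Omega(1)$. A forward path $X$ has cost vector $y(a,b)$, where $b-2\langle a,\mu\rangle$ is the sum of its labels. Here $|a|,|b|=O(1)$, so Lemma 3.2 applies with

$$E_2=\min_{|\mu|\le K'}\big(Q_X(\mu)-h(\mu)\big).$$

For each $S$, the path $X$ follows a path $X_S$ of $\Gamma$, which reads a word $x^S$. If $\eta_\alpha$ denotes the branch chosen in block $\alpha$, then $x^S_\alpha=\eta_\alpha$ whenever $\mathrm{last}(S)=\alpha$. We have

$$Q_X(\mu)=\frac1N\sum_SQ_{X_S}(\mu)+\sum_SL_S(x^S;\mu)+\gamma\sum_S\pi_S(x^S).\tag{4}$$

If $x$ satisfies $\varphi$, use the path of Lemma 4.1(2) in every section. At $\mu=\nu(x)$, equation (4) gives $Q_X(\mu)=h(\mu)$. Hence $E_2\le0$.

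Suppose that $\varphi$ is unsatisfiable. Fix a forward path $X$ and $|\mu|\le K'$.

*Case 1: all the words $x^S$ equal one word $x$.* By Lemma 4.1, (F1) and (3),

$$Q_X(\mu)-h(\mu)\ge(10^{-k}-O(\tau))\,|\mu-\nu(x)|^2+\gamma\ge\gamma.$$

*Case 2: the words are not all equal.* Let $j$ be the first level at which two of them differ. Then

$$\sigma:=\max_S|\mu-\nu(x^S)|\ge B^{-j}/4.$$

Let $\xi$ be the value of the word that has the common digits at levels below $j$ and zeros elsewhere. For a position $\alpha$ of level at least $j$, let $\xi_\alpha$ be the value obtained by also placing $\eta_\alpha$ at $\alpha$. By (2), these points are within $\sigma+B^{1-j}=O(B\sigma)$ of $\mu$. By (3), both $L(\xi;\mu)$ and $L(\xi_\alpha;\mu)$ equal $h(\mu)+O(\tau B^2\sigma^2)$.

Split the second sum in (4) according to the positions of $S$ that have level at least $j$.

- The sets with no such position contribute $L(\xi;\mu)$, by (F1).
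- The sets whose only such position is $\alpha$ have $\mathrm{last}(S)=\alpha$, so they all use $\eta_\alpha$. By (F1), they contribute $L(\xi_\alpha;\mu)-L(\xi;\mu)=O(\tau B^2\sigma^2)$.
- Every other set contributes $O(\tau B^{2-2j})=O(\tau B^2\sigma^2)$, by (F2).

Using Lemma 4.1 and (1), we conclude that

$$Q_X(\mu)-h(\mu)\ge\big(10^{-k}/N-O(\tau B^2)\big)\sigma^2=\Omega(B^{-2k})\ge\gamma.$$

Thus $E_2\ge\gamma$ in both cases, and Lemma 3.2 completes the proof. ■

### 4.2 Minimum Product $s,t$-Cut

A cut will encode two words $u$ and $v$, in opposite unary orders. The curvature of the level surface will penalize $u\ne v$.

For each position $\alpha$ and $1\le i<W$, introduce Boolean variables $z_{\alpha,i}$ and $z'_{\alpha,i}$. Define

$$u_\alpha=\sum_iz_{\alpha,i},\qquad v_\alpha=\sum_i(1-z'_{\alpha,i}),\qquad a=\tfrac12\big(\nu(u)+\nu(v)\big).$$

An assignment is *sorted* if $z_{\alpha,i}=[u_\alpha\ge i]$ and $z'_{\alpha,i}=[v_\alpha<i]$ for all $\alpha,i$, where brackets denote indicators.

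An expression is *admissible* if it is an affine function minus a non-negative combination of products. Each product must consist either of $O(1)$ variables or of $O(1)$ complemented variables. The *weight* of the expression is the sum of the absolute values of its coefficients.

**Lemma 4.2** *Let $f(x)$ depend only on the digits in $S\in\mathcal S$, let $F=\max|f|$, and let $I=S\setminus\{\mathrm{last}(S)\}$. There is an admissible expression $\hat f$ with $O(W^D)$ terms and weight $O(FW^D)$ such that*

$$\hat f=\tfrac12\big(f(u)+f(v)\big)$$

*on every sorted assignment with $u_I=v_I$.*

**Proof:** Let $\alpha=\mathrm{last}(S)$. Taking differences in $x_\alpha$, write $f(x)=\sum_{i=0}^{W-1}[x_\alpha\ge i]f_i(x_I)$ with $|f_i|\le2F$. Define

$$f^+(u,v)=\sum_{i=0}^{W-1}[u_\alpha\ge i]\Big(2F-\sum_e(2F-f_i(e))\,[v_I\le e\le u_I]\Big),$$

where $e$ ranges over the digit assignments to $I$ and inequalities are coordinatewise. If $u_I=v_I$, then $f^+(u,v)=f(u)$.

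On sorted assignments, each indicator in $f^+(u,v)$ is a possibly empty product of variables. Each indicator in $f^+(v,u)$ is a possibly empty product of complemented variables. Written in this way, $\hat f=\frac12(f^+(u,v)+f^+(v,u))$ is admissible and has the stated size and weight. ■

**Proof of Lemma 3.1 for cuts:** Put

$$b_0=\sum_{j\ne l}B^{-j-l}\langle u_j,v_l\rangle+\frac12\sum_jB^{-2j}\big(|u_j|^2+|v_j|^2\big).$$

On sorted assignments, $u_\alpha^2=\sum_i(2i-1)z_{\alpha,i}$, and $v_\alpha^2$ is similarly affine. Each product $u_\alpha v_\beta$ is a sum of terms $z(1-z')$. We use these expressions to define $b_0$ on all assignments. It is then admissible, with $O(W^2)$ terms and weight $O(1)$.

Let $\Delta_j=B^{-j}(u_j-v_j)$. On sorted assignments,

$$b_0=|a|^2-\frac14\Big|\sum_j\Delta_j\Big|^2+\frac12\sum_j|\Delta_j|^2.\tag{5}$$

For a large constant $K_1$, define the admissible expression

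$$b=b_0+\sum_{S\in\mathcal S}\big(\hat g_S+\gamma\hat\pi_S\big)+K_1\sum_\alpha\sum_{i=1}^{W-2}\Big(z_{\alpha,i+1}(1-z_{\alpha,i})+z'_{\alpha,i}(1-z'_{\alpha,i+1})\Big).$$

The last sum vanishes exactly on sorted assignments. By (1), the rest of $b$ has weight $O(1)$. We bound $E_1=b-|a|^2-g(a)$ in three cases.

*Case 1: the assignment is not sorted.* Since $|a|\le1$, choosing $K_1$ large enough gives $E_1\ge1$.

*Case 2: it is sorted and $u=v=x$.* By (5), (F1) and Lemma 4.2, we have $E_1=\gamma\sum_S\pi_S(x)$.

*Case 3: it is sorted and $u,v$ first differ at level $j$.* Then $|\Delta_j|\ge B^{-j}$, and (2) gives $|\sum_l\Delta_l|\le\frac{13}{12}|\Delta_j|$. By (5),

$$b_0\ge|a|^2+B^{-2j}/5.$$

If $S$ has at most one position of level $j$ or more, Lemma 4.2 gives $\hat g_S=\frac12(g_S(u)+g_S(v))$. For every other $S$, both sides are $O(\tau B^{2-2j}W^D)$ by (F2). Hence

$$\sum_S\hat g_S=\tfrac12\big(g(\nu(u))+g(\nu(v))\big)+O(\tau B^{2-2j}W^D)=g(a)+O(\tau B^{2-2j}W^D).$$

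The second equality is Taylor's theorem at the midpoint $a$, with $|\nu(u)-\nu(v)|\le B^{1-j}$. By (1),

$$E_1\ge B^{-2j}\big(1/5-O(\tau B^2W^D)\big)-O(\gamma W^D)\ge\gamma.$$

Thus a satisfying word gives $E_1=0$. If $\varphi$ is unsatisfiable, every assignment has $b\ge|a|^2+g(a)+\gamma$. The product increases with $b$, so it suffices to apply Lemma 3.2 at this bounded value of $b$. This gives the required gap for the vectors $y(a,b)$.

It remains to realize these vectors by cuts. For a product of $l$ variables,

$$-z_1\cdots z_l=\min_{\omega\in\{0,1\}}\omega\Big(l-1-\sum_{i=1}^lz_i\Big).$$

For complemented variables, use the same identity with $\omega$ and every $z_i$ complemented. Then $b$ is the minimum, over the auxiliary variables, of a quadratic polynomial $\tilde b$ with non-positive quadratic coefficients. The auxiliary variables do not affect $a$. So replacing $b$ by $\tilde b$ does not change the minimum product.

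Using $-2zz'=|z-z'|-z-z'$, and splitting the linear coefficients into their positive and negative parts, write

$$y(a,\tilde b)=\kappa_0+\sum_z\big(\kappa_z^+z+\kappa_z^-(1-z)\big)+\sum_{\{z,z'\}}\kappa_{zz'}|z-z'|,$$

where $\kappa_z^\pm,\kappa_{zz'}\in\mathbb R^p_+$. The total size of these coefficients is $O(\tau+\tau^2W)=o(1)$, and $\kappa_0=\mathbf 1+o(1)$ is positive.

Create a vertex for each variable, where value 1 means the side of $s$. Add edges $st$, $zt$, $sz$ and $zz'$ with costs $\kappa_0$, $\kappa_z^+$, $\kappa_z^-$ and $\kappa_{zz'}$, respectively, using only the pairs $zz'$ that occur in $\tilde b$. This graph has $O(W^D)$ edges, and its cut cost vectors are exactly the vectors $y(a,\tilde b)$. ■

### 4.3 From the Gap to the Running Time

**Proof of Theorem 1.1:** Suppose that one of the algorithms exists, and write $\mathcal T=m\epsilon^{-d/2}=m^{1+\rho d/2}$. By decreasing $\delta$, we may assume that $m\le\mathcal T^{1-\delta}$. Fix any $q$, and choose an integer

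$$D\ge\max(5,\,2d,\,q,\,\rho,\,12/\delta).$$

Let $m_0=\Theta(W^{2D})$ be three times the edge bound of Lemma 3.1. As functions of $w$, define

$$\epsilon_0=B^{-2k-8D},\qquad m=\lceil\epsilon_0^{-1/\rho}\rceil,\qquad n_1=dkw,\qquad n_2=\lfloor\log_2(m/m_0)\rfloor.$$

Since $D\ge\rho$, we have $n_2\ge0$ for large $w$. Also, $\epsilon=m^{-\rho}=\Theta(\epsilon_0)=o(\tau^2\gamma)$.

Given a $q$-CNF formula on $n$ variables, take the least $w$ with $n_1+n_2\ge n$. Then $n_1+n_2=n+O(1)$. Add unused variables to reach this number. For each assignment to the last $n_2$ variables, apply Lemma 3.1 to the restricted formula. Combine the $2^{n_2}$ graphs as follows.

**Paths.** Join the graphs in parallel. A simple $s,t$-path lies in one of them.

**Cuts.** Join the graphs in series. Every $s,t$-cut contains a cut of one of them. Conversely, every cut of one of them extends to an $s,t$-cut at no cost.

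**Matchings.** Orient the combined path instance forward and remove isolated vertices. Replace each inner vertex $v$ by an edge $v^-v^+$ of cost zero. Replace each arc $uv$ by an edge $u^+v^-$ of the same cost, keeping only $s^+$ and $t^-$ for the terminals. Since the directed graph is acyclic, the perfect matchings of this bipartite graph correspond to its $s,t$-paths, with equal costs.

Each instance has at most $m$ edges. Pad it to exactly $m$ edges with isolated edges of cost zero. Multiply all costs by $\Lambda=m/\epsilon_0$, and round each one up to an integer with error at most 2. The resulting costs are $O(m/\epsilon)$.

After division by $\Lambda$, rounding adds at most $2\epsilon_0$ to each cost of any solution. Hence

$$\mathsf{OPT}/\Lambda^p\le1+o(\tau^2\gamma)\ \text{ if the formula is satisfiable},\qquad\mathsf{OPT}/\Lambda^p\ge1+\tau^2\gamma\ \text{ otherwise}.$$

A $(1+\epsilon)$-approximation distinguishes these cases.

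The construction takes time $m\,\mathrm{poly}(n)$. We have $m=O(2^{n_2}W^{2D})$, $\epsilon^{-d/2}=O(2^{n_1}W^{4dD})$ and $W^{dD}=2^{n_1/D}$. Therefore

$$\mathcal T=O\big(2^{n_1+n_2}W^{6dD}\big)=O\big(2^{(1+6/D)n}\big).$$

So $q$-SAT is solved in time $\mathcal T^{1-\delta}\,\mathrm{poly}(n)\le2^{(1-\delta/2)n}\,\mathrm{poly}(n)$. Since $\delta$ does not depend on $q$, this contradicts SETH. ■

**Proof of Corollary 1.4:** The bipartite perfect matching polytope is described by the degree equations and non-negativity, which form a totally unimodular system. The minimum product over it is attained at a matching.

For the instances above, $L=O(m^3)$. Choose a rational $\rho\ge3C/\delta$. The supposed algorithm then runs in time $O(m^{3C+\rho/2-\rho\delta})=O(m^{\rho/2})$. This is polynomially smaller than $m\epsilon^{-1/2}=m^{1+\rho/2}$, contradicting Theorem 1.1. ■

## 5 Future Work

Under SETH, we have determined the running time exponents for three of the applications in [8]. Spanning trees behave differently. For $p=2$, the order of the edges under $c_1+\lambda c_2$ changes only $O(m^2)$ times, so the problem can be solved exactly in polynomial time. Theorem 1.1 therefore cannot hold for spanning trees when $\rho$ is large. Their best running time for small $\rho$ remains to be determined.

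Our graphs are not designed to be planar, and we do not know whether the same exponents hold for planar paths and cuts. It would also be interesting to find the best dependence on the largest integer cost for exact minimization.
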